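# A Sharp Noise Threshold for Efficient Learning with Discrete Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least-squares methods can learn under any discrete loss, but each prediction requires solving a combinatorial problem. This problem is NP-hard for losses as common as the intersection over union (IoU). Low noise is known to improve the statistical rates of these methods. We show that it also removes the computational obstacle, and we locate the threshold at which it does so.

Consider any smooth function of the confusion matrix of $m$ arbitrarily dependent labels. If Tsybakov's condition holds across the labels with exponent $p\ge1$, we obtain the rates of the least-squares estimator in polynomial time. For every $p<1$, learning with the IoU loss is NP-hard. At $p=1$ with noise constant $K$, our decoder takes time $m^{O(K)}$, and this exponent is optimal under the exponential time hypothesis.

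The threshold case is also the generic one. For IoU, every distribution satisfies the condition with $p=1$, with high probability, after a small random contamination.

## 1 Introduction

In multilabel learning, segmentation and clustering, a prediction assigns a class to each of $m$ labels and is scored by a nonlinear function of its confusion matrix. The quadratic surrogate (QS) of [2] is consistent for all such losses. Nowak-Vila, Bach and Rudi [1] made its constants explicit and proved faster rates under low noise. They also observed that for some losses estimation is easy while decoding is NP-hard.

In that analysis the noise level affects only the number of samples, and the cost of decoding depends only on the loss. Two questions follow:

1. *Can low noise make an NP-hard loss learnable in polynomial time, at the usual rates?*
2. *If so, how low must the noise be, and is that level typical?*

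Three approaches to hard decoding problems are available.

(a) One can restrict the loss to one with a tractable affine decomposition, such as the F-score [1, 6]. This excludes the Jaccard (IoU) loss, whose decoding is NP-hard [4] and whose calibrated convex surrogates have exponential dimension [5].

(b) One can assume that the labels are independent given the input [7]. This discards the dependence that structured prediction is meant to capture.

(c) One can use an approximation scheme [4]. Its running time is not polynomial in the inverse accuracy, so it does not give a polynomial rate in polynomial time.

We instead impose Tsybakov's condition [3] across the labels of one example. Our contributions are as follows.

- We give an exact polynomial-time decoder for every smooth confusion-matrix loss when the noise exponent is at least one (Secs. 3.1 and 4).
- We derive an efficient estimator that keeps both the standard and the fast rates of the QS (Sec. 3.2).
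- We prove that exponent one holds after a random perturbation of an arbitrary problem (Sec. 3.3).
- We prove that the threshold is sharp and that the degree of our polynomial has the optimal order (Sec. 3.4).

## 2 Background

Fix a number of classes $q\ge2$, and let $\mathcal Z=\mathcal Y=[q]^m$ with $m\ge2$. Throughout, $C$ denotes constants that depend only on $q$, and $\|\cdot\|$ is the Frobenius norm.

For a loss $L$ and a distribution of $(X,Y)$, put $\ell(z,x)=\mathbb E[L(z,Y)\mid X=x]$. A minimizer $f^\star(x)$ of $\ell(\cdot,x)$ is a *Bayes output*. The risk of a predictor is $\mathcal E(f)=\mathbb E\,\ell(f(X),X)$. We drop $x$ when discussing a single distribution on $\mathcal Y$.

### 2.1 Smooth losses

We identify $z\in[q]^m$ with its one-hot matrix in $\{0,1\}^{m\times q}$. The confusion matrix $N(z,y)=z^\top y/m$ lies in the simplex $\mathcal S$ of nonnegative $q\times q$ matrices with total sum one. We call $L$ *$B$-smooth*, where $B\ge1$, if
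$$L(z,y)=\Phi(N(z,y))$$
for some $\Phi:\mathcal S\to[0,1]$ whose gradient is $B$-Lipschitz and has norm at most $B$.

Table 1 gives examples. There $r_a$ and $t_b$ are the row and column sums of $N$. To keep denominators positive, we fix $\theta\in(0,1/2]$ and set $\bar t=t$ for $t\ge\theta$, and $\bar t=(\theta^2+t^2)/(2\theta)$ otherwise. Each loss equals the usual one whenever the classes in its denominator occupy at least a fraction $\theta$ of $y$. The constant $B$ depends only on $\theta$ and $q$.

| Loss | $\Phi(N)$ | $\beta$ |
|---|---|---|
| Jaccard ($q=2$) | $1-N_{11}/(r_1+\bar t_1-N_{11})$ | $1/2$ |
| Mean IoU | $1-\frac1q\sum_aN_{aa}/(r_a+\bar t_a-N_{aa})$ | $1/q$ |
| Rand distance | $\sum_ar_a^2+\sum_bt_b^2-2\sum_{a,b}N_{ab}^2$ | – |
| Pairwise disagreement with $q$ tiers | $\sum_{a,a',\,b<b'}N_{ab}N_{a'b'}(1_{a>a'}+\frac12 1_{a=a'})\big/\sum_{b<b'}\bar t_b\bar t_{b'}$ | – |

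*Table 1. Some smooth losses. The constant $\beta$ is defined in Eq. (5) and is used only in Thm. 3.4(i).*

### 2.2 Quadratic Surrogate method

Given examples $(x_i,y_i)_{i\le n}$, the QS computes weights $\alpha_i(x)$, for instance by kernel ridge regression. It then minimizes
$$\widehat\ell(z,x)=\sum_{i=1}^n\alpha_i(x)L(z,y_i)\tag{1}$$
over $z$. For a well-specified kernel its excess risk is $O(n^{-1/4})$ [2].

Let $\gamma(x)=\min_{z\ne f^\star(x)}\ell(z,x)-\ell(f^\star(x),x)$. Under a noise condition of the form
$$P(\gamma(X)\le\varepsilon)\le(\varepsilon/\gamma_0)^\nu\quad\text{for all }\varepsilon>0,\tag{2}$$
the rate improves to $n^{-(\nu+1)/(2\nu+4)}$ [1, Sec. 3.3].

**Positioning of our contribution.** Both rates assume that Eq. (1) is minimized over all $q^m$ outputs. Condition (2) limits the number of *inputs* near a decision boundary. We show that the cost of decoding is controlled by the number of *labels* near a decision boundary.

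## 3 Main Results

We first state the noise condition and the decoding theorem. We then derive learning rates, show that the condition is generic, and give the lower bounds.

### 3.1 Exact decoding under low noise

Write $z^{j\to a}$ for $z$ with label $j$ set to class $a$. The margin of label $j$ at a Bayes output $z^\star$ is
$$\gamma_j=\min_{a\ne z_j^\star}\ell\big((z^\star)^{j\to a}\big)-\ell(z^\star).$$
One label changes the loss by $O(1/m)$, so the natural quantity is $m\gamma_j$.

**Definition 3.1 (Label-wise noise condition).** Let $p>0$, $K\ge1$ and $s\ge0$. A distribution on $\mathcal Y$ satisfies the *$(p,K,s)$-condition* if, at some Bayes output $z^\star$,
$$\#\{j:\ m\gamma_j\le t\}\le Kmt^p+s\quad\text{for all }t\ge0.\tag{3}$$

For the binary Hamming loss, $m\gamma_j=|2P(Y_j=1)-1|$. Eq. (3) is then Tsybakov's condition for a uniformly chosen label, with $s$ exceptions allowed.

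The condition involves only single-label changes of one output. It allows ties, distant near-optimal outputs and any dependence between labels. The condition with $p>1$ implies the one with $p=1$.

Besides the risk, the decoder uses the agreement matrix $G=\mathbb E[YY^\top]$, whose entries are $G_{jk}=P(Y_j=Y_k)$.

**Theorem 3.2 (Exact decoding).** *Let $L$ be $B$-smooth, assume the $(1,K,s)$-condition at $z^\star$, and put $\kappa=1+BK$. Suppose we are given an oracle $\widehat\ell$ and a symmetric matrix $\widehat G$ with*
$$\max_z|\widehat\ell(z)-\ell(z)|\le m^{-2},\qquad\|\widehat G-G\|_{\rm op}\le1.$$
*One run of the decoder of Sec. 4 makes $O(m\log m)$ oracle calls and $\mathrm{poly}(m)$ other operations. It returns $z^\star$ with probability at least $(m^\kappa2^s)^{-C}$.*

*Proof sketch.* The decoder halves its distance to $z^\star$ in each of $O(\log m)$ rounds, in a seminorm defined by $\widehat G$. At distance $\rho$, the errors in the single-label scores lie in an ellipsoid. A Gaussian guess reduces them to order $\rho/\sqrt\kappa$ with probability $e^{-O(\kappa)}$.

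By Eq. (3), about $\rho\sqrt\kappa$ labels then remain uncertain. A second Gaussian guess locates their combined effect to within $\rho/2$, again with probability $e^{-O(\kappa)}$. These probabilities do not depend on $\rho$ because $p=1$. The full proof is in Appendix A. ∎

Repeating the decoder gives a list containing $z^\star$ in polynomial time when $B$ and $K$ are fixed and $s=O(\log m)$.

### 3.2 Learning rates in polynomial time

Use Eq. (1) as the oracle and put $\widehat G(x)=\sum_i\alpha_i(x)y_iy_i^\top$. Run the decoder $\lceil(m^\kappa2^s)^C\log(1/\delta)\rceil$ times, and let $\widehat f(x)$ be the output with the smallest $\widehat\ell$. The procedure ignores constant shifts of $\widehat\ell$, so we measure the estimation error by
$$\eta(x)=\max\Big\{\min_{c\in\mathbb R}\max_z|\widehat\ell(z,x)-\ell(z,x)-c|,\ \ m^{-2}\|\widehat G(x)-G(x)\|_{\rm op}\Big\}.$$

**Theorem 3.3 (Rates).** *Let $L$ be $B$-smooth and fix the training set. Put $\Delta=\mathbb E\,\eta(X)^2$, and let $\pi$ be the probability that $P(\cdot\mid X)$ violates the $(1,K,s)$-condition. On average over the randomness of the decoder,*
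$$\mathcal E(\widehat f)-\mathcal E(f^\star)\le2\sqrt\Delta+m^4\Delta+\pi+\delta.\tag{4}$$
*If Eq. (2) also holds, the first term can be replaced by $2\gamma_0^{-\nu/(\nu+2)}(4\Delta)^{(\nu+1)/(\nu+2)}$.*

*Proof.* By Markov's inequality, $\eta(X)>m^{-2}$ with probability at most $m^4\Delta$. By Thm. 3.2, the list therefore contains a Bayes output except with probability $m^4\Delta+\pi+\delta$. The conditional regret is always at most one.

Let $e$ be the conditional regret when the list contains a Bayes output, and zero otherwise. Then $e\le2\eta$, which gives Eq. (4). Also, $e>0$ implies $e\ge\gamma(X)$. Under Eq. (2), for every $t>0$,
$$\mathbb Ee\le tP(\gamma(X)\le t)+\mathbb Ee^2/t\le t^{1+\nu}\gamma_0^{-\nu}+4\Delta/t.$$
Choose $t$ to make the two terms equal. ∎

Given $n$ samples from the conditional distribution, Hoeffding's inequality and a union bound give $\mathbb E\Delta=O(m/n)$ for every smooth loss.

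For kernel regression, write $L(z,y)=c+\langle F_z,U_y\rangle$ with $\|F_z\|\le1$, and put $\psi(y)=(U_y,yy^\top/m^2)$. Then $\Delta$ is at most the surrogate excess risk for $\psi$. Suppose that $\mathbb E[\psi(Y)\mid X=\cdot\,]$ belongs to the vector-valued RKHS of a bounded kernel. With regularization $n^{-1/2}$, this excess risk is $O(n^{-1/2})$ with high probability. The constant depends only on the RKHS norm, the kernel bound, $\sup\|\psi\|$ and the confidence level [2].

For Jaccard and mean IoU we can also take $\|U_y\|\le1$. Indeed the Jaccard similarity is a positive semidefinite kernel [8], and replacing $t$ by $\bar t$ amounts to padding $y$ with dummy mass. The excess risk is then
$$O\big(n^{-1/4}+m^4n^{-1/2}\big)+\pi+\delta.$$
The leading term is that of the QS with exhaustive decoding.

### 3.3 Exponent one is generic

We consider two perturbations, in the spirit of smoothed analysis [9]. The first changes the data and leaves the loss as it is. It requires that exchanging two correct labels has a cost: for some $\beta>0$ and all $a\ne a'$,
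$$\partial_{aa'}\Phi+\partial_{a'a}\Phi-\partial_{aa}\Phi-\partial_{a'a'}\Phi\ge\beta\quad\text{on }\mathcal S.\tag{5}$$
This direction preserves row and column sums, from which the values in Table 1 follow by differentiation.

**Theorem 3.4 (Smoothed noise condition).** *Let $L$ be $B$-smooth, let $P$ be any distribution on $\mathcal Y$, and let $\sigma,\delta\in(0,1)$.*

*(i) Assume Eq. (5). Draw $u_1,\dots,u_m$ independently and uniformly from the simplex on $[q]$, and put $P_u=(1-\sigma)P+\sigma\bigotimes_ju_j$. With probability at least $1-\delta$, $P_u$ satisfies the $(1,K,s)$-condition with*
$$K=1+\frac C{\sigma\beta},\qquad s=C\Big(\frac B{\sigma\beta}\Big)^2\log m+2\log\frac1\delta.$$

*(ii) Without Eq. (5), add $\frac\sigma m\sum_jc_{j,z_j}$ to $L$, where the $c_{ja}$ are independent and uniform on $[0,1]$. With probability at least $1-\delta$, $P$ satisfies the $(1,\,C/\sigma,\,2+\log(1/\delta))$-condition for the new loss. Thm. 3.2 also holds for this loss.*

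The proof is in Appendix B.

With inputs, use the same $u$ for every $x$ and take $\delta=1/n$. Fubini's theorem gives $\mathbb E_u\pi\le1/n$. Thus, after any fixed amount of contamination, the last two terms of Eq. (4) have expectation at most $2/n$, and prediction takes time polynomial in $m$ and $n$. No noise assumption on the original distribution is needed.

### 3.4 Sharpness

Our lower bounds hold even without inputs. An *$\varepsilon$-learner* for a class of distributions draws samples from a member of the class and returns an output with expected excess risk at most $\varepsilon$.

**Theorem 3.5 (Lower bounds).** *Consider the Jaccard loss and distributions whose label sets all have size at least $m/2$.*

*(i) Fix $p<1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the distributions satisfying the $(p,1,0)$-condition have no $\varepsilon$-learner running in time $\mathrm{poly}(m,1/\varepsilon)$.*

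*(ii) Under the randomized exponential time hypothesis, the distributions satisfying the $(1,K,K)$-condition have no $\varepsilon$-learner running in time $f(K)(m/\varepsilon)^{o(K)}$, for any computable $f$.*

The proof is in Appendix C. For the class in (ii), Thm. 3.3 gives an $\varepsilon$-learner running in time $m^{O(K)}\mathrm{poly}(1/\varepsilon)$.

**Remark 3.6 (Below the threshold).** For $p<1$ we have $mt^p\le m^{1-p}(mt+1)$. Hence the $(p,K,s)$-condition implies the $(1,Km^{1-p},s+Km^{1-p})$-condition. For fixed $B,K,s$, decoding then takes subexponential time $\exp(O(m^{1-p}\log m))$.

## 4 Computational Considerations

**Training.** Training is that of the QS. The same weights give $\widehat\ell$ and $\widehat G$, and they may be negative.

**Evaluation.** Put $H=\widehat G+I$ and $\|A\|_H^2=\operatorname{tr}(A^\top HA)$. If $H$ is not positive semidefinite or has a diagonal entry above $3$, return any output. Otherwise define the scores
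$$\widehat S(z)_{ja}=\frac{m^2}B\,\widehat\ell(z^{j\to a}).$$
With $g$ a standard Gaussian vector in $\mathbb R^q$, set
$$c_0=6\,\mathbb E\big[(1+(6+2\sqrt3\|g\|_\infty)^2)^2\big],\qquad\tau_0=192c_0+s/\kappa.$$
At scale $\tau$, put
$$\rho=\sqrt\kappa\,\tau,\qquad R=c_0\kappa\tau,\qquad\lambda=\frac\tau{1536\,qc_0}.$$
Each $\xi$ below is a fresh standard Gaussian $m\times q$ matrix. The decoder has three steps.

- **Propose**, given $z$. Form $V=\widehat S(z)+\tau H^{1/2}\xi$. Let $z'_j$ index the smallest entry of row $j$, and let $b_j$ be the gap between the two smallest entries of that row. Put $\omega_j=(1+b_j^2/\tau^2)^{-1}$.
- **Refine**, given $(z',\omega)$. Form $Z^\circ=z'+\sqrt\lambda\operatorname{diag}(\omega)^{1/2}\xi$. Among row-stochastic matrices with $\sum_j(1-Z_{j,z'_j})\le R$, find $Z$ minimizing $\|Z-Z^\circ\|_H$ to within $\rho/16$. Draw the labels of a new $z$ independently from the rows of $Z$.
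- **Finish**, given $(z',\omega)$. Independently for each $j$, with probability $\omega_j/2$, replace $z'_j$ by a uniformly random class.

Start from any $z$. For $i=\lceil\log_2m\rceil,\dots,1$, apply Propose and Refine at scale $2^i\tau_0$. Then apply Propose and Finish at scale $\tau_0$.

The only optimization is the convex quadratic program in Refine. We count arithmetic operations and Gaussian draws at unit cost. Up to a change of constants, the proof tolerates errors of $1$ in the entries of $V$ and of $\rho/32$ in $Z^\circ$, so polynomially many bits suffice.

## 5 Related Works & Discussion

**Low noise and decoding.** Margin conditions have been used in structured prediction to improve statistical rates [1, 10]. Exact decoders are known for the F-score under arbitrary dependence [6] and for IoU under conditional independence [7]. For the Jaccard loss with dependent labels, [5] gives an efficient rule with asymptotic regret at most $3-2\sqrt2$. It also gives surrogates with arbitrarily small regret, but without an efficient decoder.

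**Dense optimization.** Guessing coarse information, fixing the clear variables and treating the rest afterwards is a standard strategy for dense problems [11, 12]. The closest exact result we know is due to Bilu, Daniely, Linial and Saks [13]. They solve dense Max-Cut in polynomial time when *every* vertex has a constant relative margin. This is the analogue of $p=\infty$, and one round of sampling suffices. At $p=1$ the margins accumulate at zero, so every scale must be handled at a cost independent of $m$.

Our Gaussian guesses use the change of measure from the classical proof of the dual Sudakov inequality [14, Sec. 3.3].

**Smoothed analysis.** The proof of Thm. 3.4(ii) is a multi-coordinate version of the isolation argument of [15, 16]. Beier and Vöcking [16] connect smoothed complexity to pseudopolynomial algorithms, and Angel et al. [17] find *local* optima of Max-Cut in smoothed polynomial time. We find global optima, but the degree of our polynomial grows with $1/\sigma$.

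**Limitations.** The number of classes is fixed, so full permutations, as in mean average precision, are not covered. For IoU, the constant $B$ grows as the label sets become sparse. The constants in the exponent are large, and we make no claim about the practical speed of the decoder.

# Supplementary Material

Appendix A analyzes the decoder, Appendix B proves the smoothed noise condition, and Appendix C proves the lower bounds.

## A Analysis of the decoder

### A.1 Prerequisites

Define
$$S(z)_{ja}=\frac{m^2}B\ell(z^{j\to a}),\qquad T(z)_{ja}=\frac mB\,\mathbb E\,\partial_{a,Y_j}\Phi(N(z,Y)),\qquad\Gamma_j=\frac{m^2}B\gamma_j.$$
Write $A\approx_\varepsilon A'$ if there are numbers $c_j$ with $|A_{ja}-A'_{ja}-c_j|\le\varepsilon$ for all $j,a$. Differences within a row then agree up to $2\varepsilon$.

**Lemma A.1 (Variation of the scores).** *For all outputs $z,z'$ and all $A\in\mathbb R^{m\times q}$,*
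$$S(z)\approx_1T(z),\qquad|\langle A,T(z')-T(z)\rangle|\le\|A\|_G\|z'-z\|_G.$$

*Proof.* Setting label $j$ to $a$ changes $N(z,y)$ by $(e_{a,y_j}-e_{z_j,y_j})/m$, which has norm at most $\sqrt2/m$. The first-order Taylor remainder is at most $B/m^2$. This proves the first claim.

For the second, the Lipschitz bound gives
$$|\langle A,T(z')-T(z)\rangle|=\frac mB\big|\mathbb E\langle A^\top Y,\nabla\Phi(N(z',Y))-\nabla\Phi(N(z,Y))\rangle\big|\le\mathbb E\|A^\top Y\|\,\|(z'-z)^\top Y\|.$$
Apply Cauchy–Schwarz and $\mathbb E\|A^\top Y\|^2=\|A\|_G^2$. ∎

**Lemma A.2 (Gaussian shift).** *Let $\xi$ be standard Gaussian and suppose $P(\xi\in\mathcal A)\ge1/2$. Then $P(\xi-w\in\mathcal A)\ge\frac14e^{-\|w\|^2}$ for every fixed $w$.*

*Proof.* The density of the law of $\xi$ with respect to that of $\xi-w$ has second moment $e^{\|w\|^2}$ under the latter. Apply Cauchy–Schwarz. ∎

Under the hypotheses of Thm. 3.2, we have $H\succeq G$ and $H_{jj}\le3$. In particular, any two outputs satisfy $\|z-z'\|_H\le3m$. Eq. (3) gives
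$$\#\{j:\Gamma_j\le w\}\le\kappa w+s\quad\text{for all }w\ge0.\tag{6}$$

### A.2 One round

Fix $\tau\ge\tau_0$. Call a proposal $(z',\omega)$ *good* if
$$\sum_j\omega_j\le R\qquad\text{and}\qquad\sum_{j:\,z'_j\ne z^\star_j}\frac1{\omega_j}\le R.$$

**Lemma A.3 (Propose).** *If $\|z-z^\star\|_H\le\rho$, the proposal is good with probability at least $e^{-\kappa}/4$.*

*Proof.* By Lemma A.1 and $G\preceq H$, we have $|\langle A,T(z^\star)-T(z)\rangle|\le\rho\|H^{1/2}A\|$ for all $A$. Hence $T(z^\star)-T(z)=H^{1/2}W$ for some $W$ with $\|W\|\le\rho$.

Put $\xi^\circ=\xi-W/\tau$. The entries of $\widehat S-S$ are at most one in absolute value, so
$$V\approx_3S(z^\star)+\tau H^{1/2}\xi^\circ.$$
Since $\tau\ge1$, differences within row $j$ of $V$ and of $S(z^\star)$ agree up to $\tau\zeta_j$, where
$$\zeta_j=6+2\max_a|(H^{1/2}\xi^\circ)_{ja}|.$$

If $z'_j=z_j^\star$, then $b_j\ge\Gamma_j-\tau\zeta_j$. If $z'_j\ne z^\star_j$, comparing these two entries gives $b_j+\Gamma_j\le\tau\zeta_j$. In both cases $\Gamma_j\le b_j+\tau\zeta_j$, so
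$$\omega_j\le\frac{2(1+\zeta_j^2)}{1+\Gamma_j^2/\tau^2}\le\Xi_j:=\frac{(1+\zeta_j^2)^2}{1+\Gamma_j^2/\tau^2}.$$
In the second case we also have $1/\omega_j\le1+\zeta_j^2\le\Xi_j$. The proposal is therefore good whenever $\sum_j\Xi_j\le R$.

Integration by parts, Eq. (6) and $\tau\ge s/\kappa$ give
$$\sum_j\frac1{1+\Gamma_j^2/\tau^2}\le s+\kappa\int_0^\infty\frac{dw}{1+w^2/\tau^2}\le3\kappa\tau.$$
If $\xi^\circ$ were standard Gaussian, $H_{jj}\le3$ would give $\mathbb E(1+\zeta_j^2)^2\le c_0/6$, and hence $\mathbb E\sum_j\Xi_j\le R/2$. Apply Markov's inequality, and then Lemma A.2 with $\|W/\tau\|^2\le\kappa$. ∎

**Lemma A.4 (Refine).** *Given a good proposal, the new output satisfies $\|z-z^\star\|_H\le\rho/2$ with probability at least $e^{-C\kappa}$.*

*Proof.* Let $\Omega=\operatorname{diag}(\omega)$ and $w=(\lambda\Omega)^{-1/2}(z^\star-z')$. Then
$$Z^\circ-z^\star=(\lambda\Omega)^{1/2}(\xi-w),\qquad\|w\|^2\le2R/\lambda\le C\kappa.$$
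Moreover,
$$\mathbb E\|(\lambda\Omega)^{1/2}\xi\|_H^2=q\lambda\sum_j\omega_jH_{jj}\le3q\lambda R=\tfrac12(\rho/16)^2.$$
By Markov's inequality and Lemma A.2, $\|Z^\circ-z^\star\|_H\le\rho/16$ with probability at least $e^{-C\kappa}$.

Since $\omega_j\le1$, a good proposal has at most $R$ wrong labels. Thus $z^\star$ is feasible for the convex program. On the event above, the triangle inequality gives $\|Z-z^\star\|_H\le3\rho/16$.

The rows of $z-Z$ are independent and centered, so
$$\mathbb E\|z-Z\|_H^2=\sum_jH_{jj}(1-\|Z_j\|^2)\le6\sum_j(1-Z_{j,z'_j})\le6R.$$
With probability at least $1/2$, this squared distance is at most $12R$. Since $\tau\ge192c_0$, we have $12R\le(\rho/4)^2$. The total distance is then at most $7\rho/16$. ∎

### A.3 Proof of Theorem 3.2

At the first scale $\rho\ge3m$, so the hypothesis of Lemma A.3 holds. By Lemmas A.3 and A.4, each round passes this hypothesis to the next scale with conditional probability at least $e^{-C\kappa}$. The last proposal is therefore good with probability at least $m^{-C\kappa}$.

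Given this, Finish returns $z^\star$ with probability at least
$$\prod_{j:\,z'_j\ne z^\star_j}\frac{\omega_j}{2q}\ \prod_j\Big(1-\frac{\omega_j}2\Big)\ \ge\ \exp\Big(-\sum_{j:\,z'_j\ne z^\star_j}\frac{2q}{\omega_j}-\sum_j\omega_j\Big)\ \ge\ e^{-(2q+1)R}.$$
At scale $\tau_0$ we have $R\le C(\kappa+s)$. Each proposal uses $qm$ oracle calls. ∎

## B Smoothed noise condition

### B.1 Random contamination

The optimum of the contaminated problem depends on all of $u$, so its margins are not independent. We construct a search tree that follows the optimum, and control the uncertain labels at all its nodes simultaneously.

In this subsection $T$ and $G$ refer to $P$. The scores $S_u$, the Bayes output $z^\star$ and the margins $\Gamma_j$ refer to $P_u$. Put
$$\kappa=C_1B/(\sigma\beta),\qquad s_0=C_2\kappa^2\log m+\log(1/\delta),$$
where $C_1$ and $C_2$ are large constants depending on $q$. Eq. (5) implies $\beta\le2B$, so we may assume $\kappa\ge1$.

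It suffices to prove that, with probability at least $1-\delta$,
$$\#\{j:\Gamma_j\le w\}\le2\kappa w+2s_0\quad\text{for all }w\ge0.\tag{7}$$
This is trivial if $m\le s_0$. We therefore assume $m>s_0$, which implies $m\ge4B/\beta$.

**Reduction to independent fields.** Take the mean of $\nabla\Phi(N(z^\star,Y))$ under $\bigotimes_ju_j$, and round its entries to multiples of $B/m$. Call the result $A$. It belongs to a fixed set of at most $(2m+1)^{q^2}$ matrices satisfying
$$A_{aa'}+A_{a'a}-A_{aa}-A_{a'a'}\ge\beta/2\qquad(a\ne a').$$
Conditioning the product distribution on $Y_j$ changes the mean gradient by at most $\sqrt2B/m$. Lemma A.1, applied to $P_u$, therefore gives
$$S_u(z^\star)\approx_3(1-\sigma)T(z^\star)+h,\qquad h_{ja}=\frac{\sigma m}B(Au_j)_a.\tag{8}$$

Now fix any $A$ in this set. The rows $h_j$ are independent. The difference $h_{ja}-h_{ja'}$ has slope at least $\sigma\beta m/(2B)$ along the edge direction $e_{a'}-e_a$ of the simplex. Integrating along lines in this direction and summing over pairs gives, for every fixed $v\in\mathbb R^q$,
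$$P(\text{two entries of }v+h_j\text{ are within }5\rho)\le\frac{CB\rho}{\sigma\beta m}\le\frac{\kappa\rho}{e^2m}.\tag{9}$$

**Small nets.** Consider all outputs with prescribed classes outside a nonempty set $O$, where $|O|\le\kappa\rho$. We claim that they have a $\rho/2$-net in $\|\cdot\|_G$ of size at most $\Lambda=\lceil4e^{32q\kappa^2}\rceil$.

Take a maximal subset with pairwise distances above $\rho/2$, and work with the rows in $O$. Put $\lambda=\rho^2/(32q|O|)$. A standard Gaussian matrix satisfies $\|\sqrt\lambda\xi\|_G\le\rho/4$ with probability at least $1/2$. Each output has squared Frobenius norm $|O|$ on these rows. By Lemma A.2, $\sqrt\lambda\xi$ lies within $\rho/4$ of any given output with probability at least $\frac14e^{-|O|/\lambda}\ge1/\Lambda$. These events are disjoint over the subset, which proves the claim.

**The tree.** At depth $i$ the radius is $\rho=2m/2^i$. We keep the depths with $\kappa\rho\ge s_0$, and at these depths $\rho\ge3$. A node consists of an output $z$ and a set of *open* labels. The root has a fixed output and all labels open. A node is processed as follows.

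1. Form $V=(1-\sigma)T(z)+h$.
2. Close each open label whose two smallest entries in $V$ differ by more than $5\rho$. Give it the class of the smallest entry.
3. If more than $\kappa\rho$ labels remain open, the node *overflows* and has no children.
4. Otherwise its children keep the remaining open set. Their outputs form a $\rho/2$-net of the outputs that agree with all closed labels.

The nets are chosen by a fixed rule and padded by repetition to length $\Lambda$. A node is thus specified by an address, which is a word over $[\Lambda]$. There are at most $m^{C_2\kappa^2}$ pairs of a matrix $A$ and an address.

**Overflow is unlikely.** Fix such a pair, with radius $\rho$, and a set $J$ of $k=\lceil\kappa\rho\rceil$ labels. Consider the modified construction in which labels of $J$ are never closed. Whether it reaches the address, and its output there, depend only on $(u_j)_{j\notin J}$.

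If the original construction processes this address and leaves all of $J$ open, the two constructions agree up to that point. Conditioning on $(u_j)_{j\notin J}$ and using Eq. (9), this event has probability at most $(\kappa\rho/(e^2m))^k$.

There are at most $(em/k)^k$ sets $J$, so the node overflows with probability at most $e^{-k}\le e^{-s_0}$. By a union bound, with probability at least $1-\delta$ no node of any tree overflows.

**Following the optimum.** On this event, take the tree for the matrix $A$ in Eq. (8). Consider a node that agrees with $z^\star$ on its closed labels and satisfies $\|z-z^\star\|_G\le\rho$. The root is such a node.

Since $G_{jj}=1$, Lemma A.1 bounds each entry of $T(z)-T(z^\star)$ by $\rho$. Hence $V\approx_{2\rho}S_u(z^\star)$. Every label closed at this node therefore receives the class $z^\star_j$ and has $\Gamma_j>\rho$. By the net property, some child satisfies the same two conditions at radius $\rho/2$.

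Along this branch, labels with $\Gamma_j\le\rho$ remain open at radius $\rho$. Thus $\#\{j:\Gamma_j\le\rho\}\le\kappa\rho$ at every retained depth. For $w\le2m$, the smallest retained radius $\rho\ge w$ satisfies $\kappa\rho\le\max(2\kappa w,2s_0)$, which gives Eq. (7). For $w>2m$, Eq. (7) is trivial. This proves Thm. 3.4(i). ∎

### B.2 Random costs

The costs add to $T(z)$ a matrix that does not depend on $z$. Hence Lemma A.1 and the proof of Thm. 3.2 are unchanged.

The optimum is almost surely unique. Fix a set $J$ of $k$ labels and condition on the costs outside $J$. For each of the $q^k$ assignments on $J$, the best completion does not depend on the costs in $J$.

At that completion, label $j\in J$ has a single-label risk difference in $[0,t/m]$ with probability at most $qt/\sigma$. These events are independent over $j\in J$. The optimum is one of the $q^k$ completions, so
$$P\big(\#\{j:m\gamma_j\le t\}\ge k\big)\le\binom mk\Big(\frac{q^2t}\sigma\Big)^k.$$
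With $K=e^2q^2/\sigma$ and $t=k/(Km)$, this is at most $e^{-k}$. The sum over $k\ge k_0=1+\lceil\log(1/\delta)\rceil$ is at most $\delta$.

Outside these events, given $t$, take $k=\max(k_0,\lceil Kmt\rceil)$. The count is at most $k-1\le Kmt+k_0$. This proves Thm. 3.4(ii). ∎

## C Lower bounds

### C.1 Encoding quadratic objectives

Take $m=M+k$ binary labels, with $M\ge2k$. The $M$ *core* labels belong to every observation, so $|y|\ge m/2$.

Adding a missing core label to an output reduces the loss by at least $1/m$. Bayes outputs therefore contain the core. Core labels are counted in Eq. (3) only for $t\ge1$, where the inequality is trivial.

We encode the other $k$ labels of an output by $v\in\{\pm1\}^k$, and those of an observation by $w\in\{\pm1\}^k$.

**Lemma C.1.** *Let $\Sigma$ be the covariance of a centered distribution on $\{\pm1\}^k$, and let $h\in[-4k,4k]^k$. There is a mixture of this distribution with a product distribution such that, uniformly over outputs containing the core,*
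$$8M^2\ell(v)=\mathrm{const}-v^\top\Sigma v+\langle h,v\rangle+O(k^3/M).$$

*Proof.* The loss is $D/(M+U)$, where
$$D=\frac{k-\langle v,w\rangle}2,\qquad U=\frac{3k+\langle\mathbf 1,v\rangle+\langle\mathbf 1,w\rangle-\langle v,w\rangle}4.$$
It equals $D/M-DU/M^2+O(k^3/M^3)$. Under the centered distribution, $\mathbb ED=k/2$ and
$$8\,\mathbb E[DU]=3k^2+\langle k\mathbf 1-\Sigma\mathbf 1,v\rangle+v^\top\Sigma v.$$
With probability $2k/M$, draw $w$ instead from the product distribution with mean $\mu$. This adds $\mathrm{const}-8k\langle\mu,v\rangle+O(k^3/M)$ to $8M^2\ell$. Choose $\mu=(\Sigma\mathbf 1-k\mathbf 1-h)/(8k)$, which lies in $[-1,1]^k$. ∎

We will use the following covariances. Let $J$ be symmetric, with zero diagonal and $\sum_{i<j}|J_{ij}|\le1$. Draw independent signs, then select at most one pair $i<j$, each with probability $|J_{ij}|$, and reset $w_j=\operatorname{sign}(J_{ij})w_i$. The result is centered with covariance $I+J$.

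All distributions below can be sampled in expected polynomial time, so a reduction can supply a learner with its examples.

### C.2 Proof of Theorem 3.5(i)

Max-Cut is NP-hard on cubic graphs [18]. Given such a graph with $k$ vertices and edge set $E$, put $J_{ij}=-1/|E|$ on edges and zero elsewhere. Apply Lemma C.1 with $\Sigma=I+J$ and $h=0$. For $M\ge Ck^4$,
$$8M^2\ell(v)=\mathrm{const}-\frac{4\,\mathrm{cut}(v)}{|E|}\pm\frac1{|E|}.$$
Since $|E|=3k/2$, any output that does not encode a maximum cut has regret at least $1/(8kM^2)$.

All degrees are odd, so flipping a vertex of a maximum cut loses at least one edge. Hence $m\gamma_j\ge1/(8km)$ for every non-core label. Choose $M$ polynomial in $k$ and large enough that $m^{1-p}\ge8k^2$. For $t<1/(8km)$, the count in Eq. (3) is zero. For larger $t$, we have $mt^p\ge k$. The $(p,1,0)$-condition therefore holds.

By Markov's inequality, a learner with $\varepsilon=1/(24kM^2)$ returns a maximum cut with probability at least $2/3$. ∎

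### C.3 Proof of Theorem 3.5(ii)

Take a graph with $d$ color classes and vertices $(b,c)$, where $b\in[d]$ and $0\le c\le r$. Its nonempty edge set $E$ joins vertices of different colors. Under the exponential time hypothesis, the existence of a $d$-clique cannot be decided in time $f(d)(dr)^{o(d)}$ [19]. (The colored form follows by taking $d$ copies of the vertex set.) The reduction is deterministic, so the randomized hypothesis gives the same bound for randomized algorithms.

**Choosing one vertex per color.** Use $k=dr$ non-core labels, in $d$ blocks of length $r$. With $x_{bi}=(1+v_{bi})/2$, put
$$\Pi_b(v)=\sum_{i=1}^r(2i-1)x_{bi}-\Big(\sum_{i=1}^rx_{bi}\Big)^2.$$
This is a nonnegative even integer. It vanishes exactly when the positive labels of block $b$ form a prefix. A prefix of length $c$ selects the vertex $(b,c)$. Expanding gives
$$2\Pi_b(v)=\mathrm{const}-\frac12\Big(\sum_iv_{bi}\Big)^2+\sum_i(2i-1-r)v_{bi}.$$

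**Counting edges.** Set $v_{b0}=1$ and $v_{b,r+1}=-1$, and define
$$Q(v)=\frac1{|E|}\sum_{\{(b,c),(b',c')\}\in E}\frac{v_{bc}-v_{b,c+1}}2\cdot\frac{v_{b'c'}-v_{b',c'+1}}2.$$
When all blocks are prefixes, $|E|Q$ counts the edges among the selected vertices. The absolute values of the coefficients of $Q$ sum to at most one. Thus $|Q|\le1$ and $Q=\mathrm{const}+\langle h',v\rangle+v^\top Jv$, with $J$ as in Sec. C.1.

Let $\Sigma_0$ be the covariance obtained by giving each block one common random sign, independently across blocks. Apply Lemma C.1 with
$$\Sigma=\tfrac12(\Sigma_0+I+J),\qquad h_{bi}=2i-1-r-h'_{bi}/2.$$
Since $|E|\le2k^2$, taking $M=Ck^5$ gives
$$8M^2\ell(v)=\mathrm{const}+2\sum_b\Pi_b(v)-\frac{Q(v)}2\pm\frac1{10|E|}.$$
A block that is not a prefix costs at least $4$, while the last two terms together vary by less than $2$. Bayes outputs therefore consist of prefixes that maximize the number of selected edges. Every output not of this form has regret at least $0.3/(8M^2|E|)$.

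**The noise condition.** In a block with prefix length $c$, flipping label $c-i$ or label $c+1+i$ makes $\Pi_b=2i$. Its margin thus satisfies $8M^2\gamma_j\ge4i-2$. If $m\gamma_j\le t$, then $i\le2mt+1/2$. The number of such non-core labels is at most
$$2d\,(2mt+3/2)=4dmt+3d.$$
The $(1,K,K)$-condition therefore holds with $K=4d$.

Take $\varepsilon=1/(80M^2|E|)$, so that $m/\varepsilon=(dr)^{O(1)}$. An $\varepsilon$-learner finds a clique, if there is one, with probability at least $2/3$. A running time of $f(K)(m/\varepsilon)^{o(K)}$ would contradict the clique lower bound. ∎
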